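\documentclass[preprint,authoryear,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{algorithm}{Algorithm}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{lemma}{Lemma}
\newcommand{\cB}{\mathcal B}
\newcommand{\cM}{\mathcal M}
\newcommand{\cR}{\mathcal R}
\newcommand{\cL}{\mathcal L}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}
\begin{frontmatter}

\title{The effective number of parameters of the Bernstein copula}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The selection of the order of a Bernstein copula fitted to ranks by maximum pseudo-likelihood is considered. It is proved that a bivariate copula of order $(m,n)$, fitted to $N$ observations, has asymptotically $(\pi/4)\sqrt{mn}\log(N/\sqrt{mn})$ effective parameters rather than $(m-1)(n-1)$, and the corresponding number is found in every dimension. This number governs the likelihood ratio statistic and the Kullback--Leibler loss, with exact constants, uniformly over polynomially growing orders with up to nearly $N^2$ weights. The true density may be unbounded. The resulting information criterion satisfies an oracle inequality with leading constant one, and it is asymptotically efficient for Gaussian, $t$, Clayton and Gumbel copulas. For these copulas the conventional AIC is proved to underfit, and its loss is too large by a power of $N$.
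\end{abstract}

\end{frontmatter}

\section{Introduction}

We are concerned with the distributions that \cite{Baker} obtained by coupling order statistics. Draw $d\ge2$ independent samples of sizes $m_1,\dots,m_d$ from continuous distributions, sort them, and keep from the $j$th sample the value of rank $I_j+1$. Here the random index $I$ is independent of the samples, and $I_j$ is uniform on $\{0,\dots,n_j\}$, where $n_j=m_j-1$. The selected vector has the sampled distributions as its marginals. Its copula depends only on the array $R=(r_k)$, $r_k=\Pr(I=k)$, and has the density
\begin{equation}\label{model}
c(u;R)=M\sum_k r_k\,b_{k,n}(u),\qquad
b_{k,n}(u)=\prod_{j=1}^d\binom{n_j}{k_j}u_j^{k_j}(1-u_j)^{n_j-k_j},
\end{equation}
where $M=m_1\cdots m_d$. This is the \emph{Bernstein copula} of order $m$ \citep{SS}. The marginal constraints on $R$ leave
\[
\bar D_m=M-\sum_j m_j+d-1
\]
free parameters.

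\cite{DKLR} gave EM algorithms that fit (\ref{model}) to ranks by maximum pseudo-likelihood. They chose the order by AIC and observed that, for their uranium data, the chosen orders were too small to fit well. They also pointed out that AIC lacks a justification when the marginals are estimated, and they left the selection of the order as an open problem.

Two bodies of work bear on this problem. For a model of fixed dimension, the pseudo-likelihood estimator is asymptotically normal \citep{GGR}. \cite{GH} derived the corresponding correction of AIC and showed that it need not exist for densities that grow quickly at the boundary. For regular exponential families of growing dimension and independent observations, \cite{Portnoy} extended the theorem of Wilks, with the nominal dimension as the number of degrees of freedom. In the Bernstein model, however, the dimension may exceed the sample size, and the constraints $r_k\ge0$ are active.

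It is also known that Bernstein polynomials of degree $m$ smooth on the scale $m^{-1/2}$. This is visible in the variance of the empirical Bernstein copula density \citep{SS,JSV}, and \cite{KV} used it to improve the rates of \cite{Ghosal} for Bernstein mixtures. That positivity regularizes a mixture likelihood is familiar from Gaussian mixtures \citep{GV,JZ,PW}. These results give orders of magnitude, whereas an information criterion needs an exact constant. Other work on adaptive copula density estimation uses orthogonal series and squared error \citep{ALT,NP}.

In this paper we determine the constant. For a sample of size $N$, the number that replaces $\bar D_m$ is
\begin{equation}\label{D}
D_m=\gamma_d\,S\Bigl(\log\frac NS\Bigr)^{d/2},\qquad
S=\sqrt{m_1\cdots m_d},\qquad \gamma_d=\frac{\pi^{d/2}}{2^d\,\Gamma(d/2+1)}.
\end{equation}
Thus $\gamma_2=\pi/4$ and $\gamma_3=\pi/6$. Ranking turns out to have no first-order effect, and the failure of AIC is due to the positivity of the weights.

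The reason for (\ref{D}) is as follows. Put $u_j=\sin^2(\theta_j/2)$. As a function of $\theta$, a Bernstein polynomial is its coefficient array blurred by a nearly Gaussian kernel, which damps the frequency $\omega$ by $\exp(-\frac12\sum_j\omega_j^2/m_j)$. To fit noise of size $N^{-1/2}$ at about $S$ frequencies, the coefficients must undo this damping and still be nonnegative. That is possible for $\sum_j\omega_j^2/m_j<\log(N/S)$ and not beyond, and (\ref{D}) counts the frequencies in this ellipsoid.

Section \ref{sec:main} states the main theorem and derives the information criterion. Section \ref{sec:ex} applies it to standard copulas and compares it with AIC. Section \ref{sec:disc} discusses the limits of the results, and the proofs are given in the Appendix.

\section{An information criterion based on the pseudo-likelihood function}\label{sec:main}

Let $X_1,\dots,X_N$ be i.i.d.\ vectors with unknown continuous marginals and copula density $c_0$. The pseudo-observation $\widehat U_i$ is the vector of ranks of $X_i$ divided by $N+1$. We make one assumption on the copula throughout.

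\medskip\noindent
\textbf{Condition C.} The density $c_0$ is positive on $(0,1)^d$. As a function of the logits $y_j=\log\{u_j/(1-u_j)\}$, $\lambda=\log c_0$ is twice continuously differentiable. For some $\alpha>0$, $\lambda$ and its partial derivatives of orders one and two are bounded in absolute value by $\alpha(1+|y|)^\alpha$.
\medskip

The density may thus vanish or be unbounded at the boundary. Direct differentiation verifies the condition for nonsingular Gaussian and $t$ copulas, Clayton copulas with positive parameter, Gumbel copulas, Bernstein copulas, and densities that are positive and $C^2$ on the closed cube.

\subsection{The effective number of parameters}

Define the log pseudo-likelihood ratio and the Kullback--Leibler loss by
\[
\ell(c)=\sum_{i=1}^N\log\frac{c(\widehat U_i)}{c_0(\widehat U_i)},\qquad
K(c)=\int c_0\log\frac{c_0}{c}.
\]
Let $\cB_m$ be the set of Bernstein copula densities of order $m$ that are at least $N^{-2}$ everywhere. These sets are convex and increase with $m$. Let $\widehat c_m$ be any member of $\cB_m$ with
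\begin{equation}\label{near}
\ell(\widehat c_m)\ge\max_{c\in\cB_m}\ell(c)-1 .
\end{equation}
The lower bound $N^{-2}$ is a technical convenience. Replacing any Bernstein copula density $c$ by $(1-N^{-2})c+N^{-2}$ lowers $\ell$ by at most $2/N$ and raises $K$ by at most $2N^{-2}$. In particular, the maximum pseudo-likelihood estimator, modified in this way, satisfies (\ref{near}).

Fix $\kappa\in(0,1/2)$, which may be arbitrarily small. The candidate orders are
\[
\cM_N=\{m:\ N^{\kappa}\le m_j\le N^{1-\kappa}\text{ for all }j,\ \ M\le N^{2-\kappa}\}.
\]
The approximation error and the ideal risk of the order $m$ are
\[
a_m=\min_{c\in\cB_m}K(c),\qquad \cR_m=Na_m+\tfrac12D_m .
\]
Rounding of a vector is understood coordinatewise.

\begin{theorem}\label{thm}
Assume Condition C, and let $0<\varepsilon\le1/2$. With probability tending to one, the following hold simultaneously for all $m\in\cM_N$:
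\begin{gather}
NK(\widehat c_m)\le(1+\varepsilon)\cR_m,\label{T1}\\
(1-\varepsilon)\cR_m\le D_m-\ell(\widehat c_m)\le(1+\varepsilon)\bigl(Na_{\lceil(1-\varepsilon)m\rceil}+\tfrac12D_m\bigr).\label{T2}
\end{gather}
Suppose further that, uniformly over a nonrandom subset of $\cM_N$,
\begin{equation}\label{reg}
Na_{\lceil m/2\rceil}\le N^{o(1)}\cR_m .
\end{equation}
Then, uniformly over that subset,
\begin{equation}\label{T3}
\ell(\widehat c_m)=\tfrac12D_m-Na_m+o_P(\cR_m),\qquad
NK(\widehat c_m)=\tfrac12D_m+Na_m+o_P(\cR_m).
\end{equation}
\end{theorem}

The relations (\ref{T3}) are those on which AIC rests, with $D_m$ in place of the number of parameters. Condition (\ref{reg}) says only that halving the order does not increase the ideal risk by a power of $N$. When the approximation error is negligible, we obtain a law of Wilks type.

\begin{corollary}\label{wilks}
If $m\in\cM_N$ and $Na_{\lceil m/2\rceil}=o(D_m)$, then
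\[
\frac{2\ell(\widehat c_m)}{D_m}\to1,\qquad \frac{2NK(\widehat c_m)}{D_m}\to1\qquad\text{in probability.}
\]
\end{corollary}

The hypothesis holds throughout $\cM_N$ if $c_0$ is a Bernstein copula density, for example under independence. By Lemma \ref{bias} in the Appendix, it holds for every $c_0$ satisfying Condition C once $S\min_jm_j\ge N^{1+\kappa}$.

\subsection{The selection of the order}

Theorem \ref{thm} leads to the following procedure, which contains no constant to be calibrated.

\begin{algorithm}\label{alg}\hfill

Step 1: For each $m\in\cM_N$, maximize the pseudo-likelihood, which is a concave problem in $R$, to the accuracy (\ref{near}).

Step 2: Select an order $\widehat m$ that minimizes $-2\sum_{i}\log\widehat c_m(\widehat U_i)+2D_m$.
\end{algorithm}

\begin{theorem}\label{select}
Under Condition C,
\begin{equation}\label{oracle}
NK(\widehat c_{\widehat m})\le\{1+o_P(1)\}\min\{\cR_m:\ m\in\cM_N,\ 2m\in\cM_N\}.
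\end{equation}
If (\ref{reg}) holds uniformly over $\cM_N$, then the selection is asymptotically efficient in the sense of \cite{Shibata}:
\begin{equation}\label{eff}
\frac{K(\widehat c_{\widehat m})}{\min_{m\in\cM_N}K(\widehat c_m)}\to1\qquad\text{in probability.}
\end{equation}
\end{theorem}

\begin{proof}
The order $\widehat m$ minimizes $D_m-\ell(\widehat c_m)$. Let $m$ attain the minimum in (\ref{oracle}), and put $m'=\lceil m/(1-\varepsilon)\rceil\in\cM_N$. By (\ref{T1}) and (\ref{T2}),
\[
NK(\widehat c_{\widehat m})\le\frac{1+\varepsilon}{1-\varepsilon}\{D_{m'}-\ell(\widehat c_{m'})\}
\le\frac{(1+\varepsilon)^2}{1-\varepsilon}\bigl(Na_m+\tfrac12D_{m'}\bigr).
\]
Since $D_{m'}\le\{(1-\varepsilon)^{-d/2}+o(1)\}D_m$ and $\varepsilon$ is arbitrary, (\ref{oracle}) follows. Under (\ref{reg}), both $D_m-\ell(\widehat c_m)$ and $NK(\widehat c_m)$ equal $\{1+o_P(1)\}\cR_m$ uniformly in $m$, which gives (\ref{eff}).
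\end{proof}

\begin{remark}
Under (\ref{reg}), the penalty $tD_m$ yields the criterion $Na_m+(t-\frac12)D_m+o_P(\cR_m)$. Thus $D_m/2$ plays the role of the minimal penalty of \cite{BM}, and the efficient penalty is twice as large.
\end{remark}

\section{Three illustrative examples}\label{sec:ex}

\subsection{Gaussian and tail-dependent copulas}

Consider a copula satisfying Condition C in which every coordinate is tail dependent with another. That is, for each $j$ there is $l\ne j$ such that $\liminf_{u\downarrow0}\Pr(U_j\le u,U_l\le u)/u>0$, or the same holds in the upper tail. This covers the $t$, Clayton and Gumbel copulas, apart from independence. We also allow a nonsingular Gaussian copula in which every coordinate is correlated with another.

\begin{proposition}\label{aic}
Let $c_0$ be one of these copula densities, and let $\kappa<1/(2d+2)$. Then (\ref{eff}) holds. Let $\widetilde m$ minimize the conventional AIC, with penalty $2\bar D_m$, over any finite set of orders that contains $\cM_N$. There is a constant $C$ such that, with probability tending to one,
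\[
K(\widehat c_{\widehat m})\le N^{-2/(d+2)}(\log N)^{C},\qquad
K(\widehat c_{\widetilde m})\ge N^{-1/(d+1)}(\log N)^{-C}.
\]
\end{proposition}

In the bivariate case the two rates are $N^{-1/2}$ and $N^{-1/3}$. In general, AIC performs as if the dimension were $2d$. The better rate is attained at orders $m_j\approx N^{2/(d+2)}$, which for $d\ge3$ have far more weights than there are observations.

\subsection{Smooth densities}

\begin{proposition}\label{smooth}
Suppose that $c_0$ is positive and belongs to the H\"older class $C^\beta([0,1]^d)$, where $\beta\ge2$. If $\kappa<2/(2\beta+d)$, then
\[
K(\widehat c_{\widehat m})=O_P\bigl(N^{-2\beta/(2\beta+d)}\bigr).
\]
If $c_0$ is positive and $C^\infty$ on the closed cube, then (\ref{eff}) holds and Corollary \ref{wilks} applies throughout $\cM_N$.
\end{proposition}

This is the classical minimax rate of density estimation. It is attained by a genuine copula computed from ranks, without knowledge of $\beta$, without a logarithmic loss, and without saturation at $\beta=2$. The last assertion covers the Frank and Plackett copulas.

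\subsection{The orders used for the uranium data}

\cite{DKLR} fitted the orders $(5,5,3)$, $(10,10,5)$ and $(15,15,3)$ to $N=655$ observations. The nominal numbers of parameters are $64$, $477$ and $644$, while (\ref{D}) gives approximately $41$, $73$ and $79$. These orders are too small for the asymptotic formula to be accurate, and we have not refitted the data. The figures do indicate how heavily AIC penalizes the larger models, which those authors found to fit better.

\section{Discussion}\label{sec:disc}

We have identified the first-order bias of the maximized pseudo-likelihood of the Bernstein copula and obtained from it an efficient rule for choosing the order. The upper limit on $M$ in $\cM_N$ is natural, because $\log(N/S)$ vanishes at $M=N^2$.

The results are asymptotic, and the error terms may decrease slowly. In particular, we have not determined the constant that should accompany $N/S$ inside the logarithm, which will matter in moderate samples. Orders smaller than every power of $N$ are not covered, nor are discrete marginals. We have not shown that (\ref{reg}) can be removed from (\ref{eff}), although the oracle inequality (\ref{oracle}) does not need it.

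\appendix
\section{Proof of Theorem \ref{thm}}

The proof first linearizes the pseudo-likelihood on small cells. The oscillation bounds used there are of the kind studied by \cite{Stute}, and the local regularity of a positive mixture is exploited as for Gaussian mixtures in \cite{GV} and \cite{JZ}. The model is then compared, from outside and from inside, with spaces of trigonometric polynomials.

\subsection{Conventions and the approximation error}

Put $L=\log N$ and $\Lambda=\log(N/S)$, and fix $\eta\in(0,1/2)$. For $m\in\cM_N$,
\[
N^\kappa\le S\le N^{1-\kappa/2},\qquad \sqrt{m_j}\le SN^{-\kappa/2},\qquad \kappa L/2\le\Lambda\le L .
\]
Constants $C$ may depend on $c_0,d,\kappa,\varepsilon,\eta$. We write $x\lesssim y$ if $x\le L^Cy$ for large $N$, and call a quantity \emph{tiny} if it is $O(N^{-r})$ for every $r$. All $o(\cdot)$ terms are uniform in $m$ and in $c\in\cB_m$. Random inequalities are asserted outside an event of tiny probability. Only polynomially many such events occur, so the inequalities hold simultaneously over $\cM_N$.

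Let $P$ be the law with density $c_0$, and let $U_i\sim P$ be the probability transforms of the $X_i$. Let $P_N$ and $\widehat P_N$ be the empirical measures of the $U_i$ and the $\widehat U_i$, and put $\nu=P_N-P$ and $\widehat\nu=\widehat P_N-P$. With $\varphi(t)=t-1-\log t$,
\[
\ell(c)/N=\widehat\nu\log(c/c_0)-K(c),\qquad K(c)=P\varphi(c/c_0).
\]
We move freely between the coordinates $u$, $y$ and $\theta\in[0,\pi]^d$, and write $v_j=u_j(1-u_j)$. The \emph{coefficients} of a polynomial $\sum_k\rho_kb_{k,n}$ are the numbers $\rho_k$. For $c\in\cB_m$ they lie in $[0,M]$, so that $N^{-2}\le c\le N^2$.

\begin{lemma}\label{bias}
If $\max_jm_j\le N$, then $a_m\lesssim1/\min_jm_j$.
\end{lemma}

\begin{proof}
Given $U=u$, let $U_j'=(B_j+V_j)/m_j$, where $B_j$ is binomial $(n_j,u_j)$, $V_j$ is uniform on $(0,1)$, and all these variables are independent. Then $c(u)=E\{c_0(U')\mid U=u\}$ is a Bernstein copula density of order $m$, and $U'$ has uniform marginals. By Jensen's inequality, $K(c)\le E\{\log c_0(U)-\log c_0(U')\}$.

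The event that $m_jv_j<L^3$ for some $j$ has probability $\lesssim\sum_j1/m_j$. It contributes the same order, because $|\lambda|$ is bounded by a polynomial in logistic variables. Off this event, $|U_j'-u_j|\le v_j/2$ except with tiny probability, and $U_j'-u_j$ has mean $O(1/m_j)$ and second moment $O(v_j/m_j)$. The first and second derivatives of $\log c_0$ in $u$ are $\lesssim1/v_j$ and $\lesssim1/(v_jv_l)$. Taylor's formula bounds the conditional expectation by $\lesssim\sum_j1/(m_jv_j)$. Integrate, and mix $c$ with the uniform density.
\end{proof}

\subsection{Linearization of the pseudo-likelihood}

Fix $m\in\cM_N$. Partition the range $\{v_j\ge N^{\kappa/2-1}\}$ of the $j$th coordinate into intervals whose lengths in $y_j$ lie between $s_j$ and $3s_j$, where
\[
s_j=L^{-\alpha-3}\big/\bigl(1+\sqrt{m_jv_j}\bigr).
\]
A \emph{cell} is a product $A=\prod_jA_j$ of such intervals. Write $\pi_A=P(A)$, and let $|A_j|$ be the length in $u_j$. \emph{Scaled coordinates} are the affine images of $y$ that make $A$ a unit cube. Put $\delta=\exp\{-(\log L)^2\}$, and let the box $\Omega$ be the union of the cells on which every $v_j\ge\delta$. The following facts are immediate.

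\begin{itemize}
\item There are $\lesssim S$ cells, of which $\lesssim\delta^{1/2}S$ lie outside $\Omega$. Also $P(\Omega^c)\lesssim\delta$.
\item For every cell, $N|A_j|\ge1$ and $\pi_A\le|A_j|$. On a cell and its neighbours, $c_0$ and $v_j$ vary by a factor $1+o(1)$.
\item On $\Omega$, $c_0=N^{o(1)}$ and $v_j=N^{o(1)}$. A cell in $\Omega$ has $|A_j|=N^{o(1)}m_j^{-1/2}$ and $\pi_A=N^{o(1)}/S$, and $\lambda$ varies on it by at most $N^{-\kappa/3}$.
\end{itemize}

Call $g$ \emph{regular} on $A$ if it is holomorphic and $O(N^5)$ on the polydisc in $y$ whose centre is that of $A$ and whose radii are twice the side lengths. Put $|g|_A=\sup_A|g|+N^{-10}$.

\begin{lemma}\label{regular}
For $c,c'\in\cB_m$, the functions $\log c$ and $c/c'$ are regular on every cell. If $g$ is regular on $A$, then its scaled derivatives of order at most $d$ are $\lesssim|g|_A$ on $A$, and
\begin{equation}\label{reverse}
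\pi_A|g|_A^r\lesssim P(1_A|g|^r)+\pi_AN^{-10},\qquad r=1,2.
\end{equation}
\end{lemma}

\begin{proof}
Let $y$ be the centre, and let $y+\xi$ lie in the polydisc. Then
\[
\frac{b_{k,n}(y+\xi)}{b_{k,n}(y)}=\exp\sum_j\bigl\{\xi_j(k_j-n_ju_j)+O(n_jv_j|\xi_j|^2)\bigr\}.
\]
This is $1+o(1)$ if $|k_j-n_ju_j|\le L^2(1+\sqrt{m_jv_j})$ for all $j$. Also $|b_{k,n}(y+\xi)|\le2b_{k,n}(y+\operatorname{Re}\xi)$, so by binomial tail bounds the other $k$ contribute a tiny amount. Since $c\ge N^{-2}$, we obtain $c(y+\xi)=\{1+o(1)\}c(y)$, and the first assertion follows.

A Taylor polynomial $T$ of degree $CL$ in each variable approximates a regular $g$ on $A$, together with its scaled derivatives up to order $d$, within $N^{-11}$. Markov's inequality bounds the derivatives of $T$. It also shows that $|T|\ge\frac12\sup_A|T|$ on a subcube of scaled side $1/(CL^2)$, which gives (\ref{reverse}).
\end{proof}

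\begin{lemma}\label{boxes}
Simultaneously for all cells $A$ and all regular $g$,
\begin{align}
|\nu(1_Ag)|+|\widehat\nu(1_Ag)|&\lesssim\{(\pi_A/N)^{1/2}+1/N\}\,|g|_A,\label{box1}\\
|(\widehat\nu-\nu)(1_Ag)|&\lesssim N^{-\kappa/9}(\pi_A/N)^{1/2}\,|g|_A\qquad\text{if }A\subset\Omega.\label{box2}
\end{align}
\end{lemma}

\begin{proof}
The relative Vapnik--Chervonenkis inequality \citep{Vapnik} gives $|\nu(E)|\lesssim\{P(E)/N\}^{1/2}+1/N$ for all sets $E$ that are differences of two boxes. For a box $B\subset A$ we have $\widehat P_N(B)=P_N(B')$, where $B'$ is obtained by moving each endpoint $x$ to the order statistic of rank $\lfloor(N+1)x\rfloor$.

By the same inequality for intervals, an endpoint moves by $\lesssim(v_j/N)^{1/2}$. In scaled coordinates this is
\begin{equation}\label{move}
\lesssim(Nv_j)^{-1/2}+(m_j/N)^{1/2}\le2N^{-\kappa/4}.
\end{equation}
Likewise, the $j$th side length changes by $\lesssim(|A_j|/N)^{1/2}$. Hence $P(B\triangle B')\lesssim N^{-\kappa/4}\pi_A$.

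To compare $P(B)$ with $P(B')$, first translate $B$ and then adjust its sides. The translation changes $c_0$ by a relative amount $\lesssim\sum_j(Nv_j)^{-1/2}$, and $|A_j|\le v_j$. Therefore $|P(B')-P(B)|\lesssim\pi_A\sum_j(N|A_j|)^{-1/2}$, and
\[
|(\widehat\nu-\nu)(B)|\lesssim(\pi_A/N)^{1/2}\Bigl\{N^{-\kappa/8}+\sum_j(\pi_A/|A_j|)^{1/2}\Bigr\}+1/N .
\]
Always $\pi_A\le|A_j|$. In $\Omega$, both $\pi_A/|A_j|$ and $1/(N\pi_A)$ are at most $N^{-\kappa/2+o(1)}$. This proves (\ref{box1}) and (\ref{box2}) for indicators of boxes. Integration by parts in each variable and Lemma \ref{regular} extend them to regular $g$.
\end{proof}

Now fix two nonrandom densities
\begin{equation}\label{centres}
c^*\in\cB_m,\qquad c^\dagger\in\cB_{\lceil(1-\varepsilon)m\rceil},\qquad K(c^*),\,K(c^\dagger)\le N^{-\kappa/2}.
\end{equation}
By Lemma \ref{bias}, the minimizers of $K$ over the two models qualify. A cell is \emph{good} if it lies in $\Omega$ and both $|c^*/c_0-1|$ and $|c^\dagger/c_0-1|$ are at most $N^{-\kappa/10}$ on it.

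On the union $\Omega_0$ of all cells, $|\log(c/c_0)|\lesssim1$. Hence
\begin{equation}\label{log2}
P\{1_{\Omega_0}\log^2(c/c_0)\}\lesssim K(c),\qquad c\in\cB_m .
\end{equation}
Apply (\ref{reverse}) to $\log c^*$ and $\log c^\dagger$, each minus the value of $\lambda$ at the centre of the cell. Together with (\ref{log2}), this shows that the cells in $\Omega$ that are not good have total probability $\lesssim N^{-3\kappa/10}$. Their number is thus at most $SN^{-3\kappa/10+o(1)}$.

Let $Z$ be the complement of the union of the good cells. We construct a polynomial cut-off that avoids $Z$. Put
\[
q_j=\lceil m_jN^{-\kappa/(10d)}\rceil,\qquad
\dist(\theta,\theta')=\max_j\sqrt{q_j}\,|\theta_j-\theta_j'|/L,
\]
\[
\chi=\sum_l1\{\dist(l/q,Z)>2\}\,b_{l,q},
\]
where $l/q$ is the point with $u_j=l_j/q_j$.

Suppose that each $H_j$ counts the successes in $q_j$ draws, with or without replacement, from a population with success proportion $u_j$. The bounds of \cite{Hoeffding} hold in both cases, and the Bernoulli divergence is at least a constant times the squared difference of the angles. Consequently
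\begin{equation}\label{hoef}
\Pr\{\dist(H/q,u)>1\}\text{ is tiny.}
\end{equation}
So $0\le\chi\le1$, $\chi$ is tiny within distance $1$ of $Z$, and $1-\chi$ is tiny beyond distance $3$.

Let $G$ be the union of the cells at distance more than $3$ from $Z$. The $\theta$-measure of $\Omega\setminus G$ is
\begin{equation}\label{thin}
\lesssim SN^{-3\kappa/10+o(1)}\prod_jq_j^{-1/2}+\sum_jq_j^{-1/2},\quad\text{hence at most }N^{-\kappa/5}.
\end{equation}
In particular, $\lesssim\delta^{1/2}S$ cells lie outside $G$. Define the linear statistic
\[
\cL(p)=\nu(1_G\,p/c^*),
\]
which involves the independent vectors $U_i$ and not the ranks.

\begin{lemma}\label{linear}
Uniformly over $c\in\cB_m$,
\[
\ell(c)/N=\cL(c-c^*)-K(c)+o\{K(c)+K(c^*)+S/N\}.
\]
\end{lemma}

\begin{proof}
\emph{Step 1: the term $\widehat\nu\log(c/c^*)$.} Put $g=\log(c/c^*)$, so that $|g|\le4L$, and put $K_+=K(c)+K(c^*)+N^{-10}$. By (\ref{reverse}) and (\ref{log2}), $\sum_A\pi_A|g|_A^2\lesssim K_+$.

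The complement of $\Omega_0$ contributes $\lesssim N^{\kappa/2-1}$ to $\widehat\nu g$. By (\ref{box1}) and the Cauchy--Schwarz inequality, the cells outside $G$ contribute
\[
\lesssim(K_+\delta^{1/2}S/N)^{1/2}+\delta^{1/2}S/N .
\]
On $G$, replacing $\widehat\nu$ by $\nu$ costs $\lesssim N^{-\kappa/9}(K_+S/N)^{1/2}$, by (\ref{box2}).

Finally, $g=(c-c^*)/c^*-\varphi(c/c^*)$. On $G$ we have $\varphi(c/c^*)\le C\{\varphi(c/c_0)+\varphi(c^*/c_0)\}$ and $N\pi_A\ge N^{\kappa/2-o(1)}$. So (\ref{box1}) and (\ref{reverse}) with $r=1$ give $|\nu\{1_G\varphi(c/c^*)\}|\lesssim N^{-\kappa/5}K_+$. Since $\delta$ is smaller than every power of $1/L$, all these errors are $o(K_++S/N)$.

\emph{Step 2: the term $\widehat\nu\log(c^*/c_0)$.} Now let $g$ be $\log(c^*/c_0)$ multiplied by a cut-off in $y$ with bounded derivatives. The cut-off vanishes within distance $1$ of $\Omega_0^c$ and equals one beyond distance $2$. This changes $N\widehat\nu\log(c^*/c_0)$ by $\lesssim N^{\kappa/2}$, and $Pg^2\lesssim K(c^*)$.

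The first and second scaled derivatives of $g$ are $\lesssim1$ everywhere and $\lesssim N^{-\kappa/10}$ on good cells. The latter bound follows from Lemma \ref{regular}, applied to $\log c^*$ minus the central value of $\lambda$. Let $e_{ij}$ be the bound $(Nv_j)^{-1/2}+(m_j/N)^{1/2}$ of (\ref{move}) at $U_{ij}$. Put $e_{ij}=0$ if $U_{ij}$ is outside the partitioned range; such observations contribute nothing below. Over the other observations, $\sum_i(Nv_j)^{-1}\lesssim1$.

Let $\Delta_{ij}$ be the change in $g(U_i)$ when only $U_{ij}$ is replaced by $\widehat U_{ij}$. Then
\[
\Bigl|g(\widehat U_i)-g(U_i)-\sum_j\Delta_{ij}\Bigr|\lesssim\sum_{j<l}e_{ij}e_{il}.
\]
There is an extra factor $N^{-\kappa/10}$ when the cell of $U_i$ and its neighbours are good, which is the case for all but $\lesssim\delta N$ observations. By the Cauchy--Schwarz inequality, these remainders sum to $\lesssim\delta S+\sum_j\sqrt{m_j}$.

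Given the $j$th coordinates of the sample, the $\Delta_{ij}$ are independent and $\lesssim e_{ij}$. By Hoeffding's inequality, their sum is within $\lesssim\sqrt{m_j}$ of its conditional mean. Put $g_r(u)=E\{g(U)^r\mid U_j=u\}$ for $r=1,2$, and let $x$ denote the other coordinates. The conditional mean is
\[
\sum_i\{g_1(\widehat U_{ij})-g_1(U_{ij})\}
+\sum_i\int g(\widehat U_{ij},x)\{c_0(U_{ij},x)-c_0(\widehat U_{ij},x)\}\,dx .
\]

The functions $g_r$ have total variation $\lesssim\sqrt{m_j}$, and the $\widehat U_{ij}$ form a regular grid. Hence $|\sum_ig_r(\widehat U_{ij})-NPg^r|\lesssim\sqrt{m_j}$. Bernstein's inequality gives
\[
\Bigl|\sum_ig_1(U_{ij})-NPg\Bigr|+N|\nu g|\lesssim(NPg^2)^{1/2}+1 .
\]
In the integral, the two values of $c_0$ differ by a relative amount $\lesssim(Nv_j)^{-1/2}$. The sum of the integrals is therefore $\lesssim\{\sum_ig_2(\widehat U_{ij})\}^{1/2}$. Altogether,
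\[
N|\widehat\nu\log(c^*/c_0)|\lesssim\{NK(c^*)\}^{1/2}+\delta S ,
\]
so the left-hand side is $o\{NK(c^*)+S\}$.
\end{proof}

\subsection{Coefficients and frequencies}

For real $\theta$ and $\tau$, the point $u=\sin^2\{(\theta+i\tau)/2\}$ satisfies $|u|=(\cosh\tau-\cos\theta)/2$ and $|1-u|=(\cosh\tau+\cos\theta)/2$. Thus a polynomial with nonnegative coefficients of degree $n$ satisfies
\begin{equation}\label{growth}
|p(\theta+i\tau)|\le p(\theta')\prod_j\cosh^{n_j}\tau_j,\qquad \cos\theta_j'=\cos\theta_j/\cosh\tau_j .
\end{equation}

In the other direction, let $p=\sum_k\rho_kb_{k,n}$ be univariate. Take $0<k<n$ and $x=k/n$, and put $u_t=xe^{it}/(1-x+xe^{it})$. Expansion in powers of $e^{it}$ gives
\begin{equation}\label{cauchy}
\rho_k=\frac1{2\pi b_{k,n}(x)}\int_{-\pi}^{\pi}p(u_t)(1-x+xe^{it})^ne^{-ikt}\,dt .
\end{equation}
Let $\tau$ be the absolute imaginary part of the angle of $u_t$. Then
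\[
|1-x+xe^{it}|=\frac1{\cosh\tau},\qquad \tanh\tau=2\sqrt{x(1-x)}\,|\sin(t/2)|,\qquad |u_t-x|\le\sinh\tau .
\]
Moreover, $1/b_{k,n}(x)\le C\sqrt{nx(1-x)}$. The measure $dt/b_{k,n}(x)$ therefore has total mass $O(\sqrt n)$, and it gives mass $O(L)$ to the \emph{central zone} $\tau\le L/\sqrt n$.

\begin{lemma}\label{coef}
Let $N^\kappa/4\le n\le N$. Let $p$ be a univariate polynomial of degree at most $J\le n$ with $|p|\le1$ on $[0,1]$. Its coefficients of degree $n$ satisfy:
\begin{enumerate}
\item[(a)] $|\rho_k|\le C\sqrt n\,e^{J^2/n}$;
\item[(b)] $|\rho_k|\le CL\,e^{J^2/(2n)}$ if $J\le2\sqrt{nL}$;
\item[(c)] $|\rho_k-p(k/n)|\lesssim J^2/\sqrt n$ if $J\le n^{1/5}$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $k=0,n$, the coefficient is a value of $p$. Otherwise use (\ref{cauchy}) and Bernstein's bound $|p(u_t)|\le e^{J\tau}$. The concave function $J\tau-n\log\cosh\tau$ is at most $J^2/n$, which gives (a).

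For $J\le2\sqrt{nL}$, this function is at most $J^2/(2n)+o(1)$ in the central zone and at most $-L^2/3$ outside it. This gives (b). For (c), apply (\ref{cauchy}) to $p-p(x)$. In the central zone, Taylor's formula and Markov's inequality give $|p(u_t)-p(x)|\lesssim J^2/\sqrt n$.
\end{proof}

The next lemma shows that a slight increase of the order turns a good approximation into one whose coefficients are well away from zero.

\begin{lemma}\label{elevate}
Write $c^\dagger=\sum_k\rho_k^\dagger b_{k,n}$ with $n_j=m_j-1$. If $\dist(k/n,Z)>1$, then $\rho_k^\dagger=\{1+o(1)\}c_0(k/n)$.
\end{lemma}

\begin{proof}
Put $x=k/n$ and $F=c^\dagger/c_0(x)-1$. At real points within distance $1$ of $x$, we have $|F|\le3N^{-\kappa/10}$. Apply (\ref{cauchy}) to $F$ in all $d$ variables. The integrand has modulus $|F|\prod_j\cosh^{-n_j}\tau_j$. Since $c^\dagger$ has nonnegative coefficients of degrees at most $(1-\varepsilon/2)n_j$, (\ref{growth}) bounds this modulus by
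\[
\{1+c^\dagger(\theta')/c_0(x)\}\prod_j\cosh^{-\varepsilon n_j/2}\tau_j .
\]
This is tiny unless every variable is in its central zone. That region has mass $\lesssim1$. On it the complex angle differs from that of $x$ by $O(\tau_j)$ in the $j$th coordinate, so $c^\dagger(\theta')\le2c_0(x)$. The part where $\max_jn_j\tau_j^2\ge\sqrt L$ therefore contributes $\lesssim\exp(-\varepsilon\sqrt L/5)$.

For the remaining part, consider the polydisc in $\theta$ centred at $x$ with radii $L^{1/3}/\sqrt{n_j}$. By (\ref{growth}), $|F|\le N^{o(1)}$ there, while $|F|\le3N^{-\kappa/10}$ at its real points. The two-constants theorem, applied in one variable at a time, gives $|F|\le N^{-\kappa'}$ on the polydisc with half these radii, for some $\kappa'>0$. That polydisc contains the remaining part of the contour. Hence the $k$th coefficient of $F$ is $o(1)$.
\end{proof}

Put $|\omega|_m^2=\sum_j\omega_j^2/m_j$. Let $V(t)$ be the span of the polynomials $\prod_j\cos\omega_j\theta_j$ with nonnegative integers $\omega_j$ such that $|\omega|_m^2\le t\Lambda$. Counting lattice points gives $\dim V(t)=\{t^{d/2}+o(1)\}D_m$.

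Write $du=w\,d\theta$. Put $W=w/c_0$ on $\Omega$ and $W=W_0:=\inf_\Omega w/c_0$ elsewhere, so that $W=N^{o(1)}$. We use the inner product
\[
\langle p,p'\rangle=\int pp'W\,d\theta ,
\]
with norm $\|\cdot\|$. Since the cosines are bounded and orthogonal for $d\theta$,
\begin{equation}\label{flat}
\|p\|_\infty^2\le CD_m\|p\|^2/W_0,\qquad p\in V(2).
\end{equation}
Also $N\operatorname{Var}\cL(p)\le\{1+o(1)\}\|p\|^2$. Bernstein's inequality therefore gives, for nonrandom bounded $p$,
\begin{equation}\label{bern}
|\cL(p)|\le N^{o(1)}\bigl(\|p\|/\sqrt N+\|p\|_\infty/N\bigr).
\end{equation}

\begin{lemma}\label{rep}
Let $V$ be a nonrandom subspace of $V(2)$. Let $z\in V$ be defined by $\langle z,p\rangle=\cL(p)$ for all $p\in V$. Then
\[
N\|z\|^2=\dim V+o(D_m),\qquad \|z\|_\infty\le N^{-\kappa/5}.
\]
For each nonrandom linear functional $F$ on $V$, $|F(z)|\le N^{-1/2+o(1)}\|F\|$.
\end{lemma}

\begin{proof}
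We have $F(z)=\cL(p)$, where $p\in V$ represents $F$. So the last assertion follows from (\ref{flat}) and (\ref{bern}). Applied to point evaluations on a grid of mesh $N^{-2}$, it gives $\|z\|_\infty\le N^{o(1)}(S/N)^{1/2}$.

Let $k_V$ be the sum of the squares of an orthonormal basis of $V$. By Bessel's inequality, the squared means of the functions $1_Gp/c^*$, with $p$ in this basis, sum to $O(1)$. Hence
\[
NE\|z\|^2=\{1+o(1)\}\int_Gk_VW\,d\theta+O(1).
\]
The integral over the whole cube is $\dim V$. By (\ref{flat}), $k_VW\le CD_m$ outside $\Omega$, a set of $\theta$-measure $O(\delta^{1/2})$. On $\Omega\setminus G$ we have $k_VW\le N^{o(1)}D_m$, and (\ref{thin}) applies. Thus $NE\|z\|^2=\dim V+o(D_m)$.

The vector $Nz$ is a sum of $N$ independent centred vectors. Their norms are at most $B=N^{o(1)}\sqrt S$, and their variance in each unit direction is at most $2$. The inequality of \cite{Talagrand} states that $Y=\|Nz\|$ deviates from its mean by more than $C[\{(N+B\,EY)t\}^{1/2}+Bt]$ with probability at most $Ce^{-t}$. For $t=L^2$ this deviation is $o(\sqrt{NS})$. The same inequality gives $\operatorname{Var}Y=o(NS)$, and the first assertion follows.
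\end{proof}

\subsection{The upper bounds}

In this subsection $c^*$ minimizes $K$ over $\cB_m$. Let $z$ be given by Lemma \ref{rep} for $V=V(1+\eta)$.

The polynomial $p_k=\chi Mb_{k,n}$ has nonnegative coefficients of degree $n+q$. In the integral defining its Fourier coefficient at $\omega$, shift the contour by $\tau_j=\omega_j/(n_j+q_j)$. By (\ref{growth}), that coefficient is at most
\[
C\exp\Bigl\{-\sum_j\frac{\omega_j^2}{2(n_j+q_j)}\Bigr\}\int p_k(\theta')\,d\theta .
\]
The integral is always $O(M)$. For $|\omega|_m\le L$ it is at most $N^{o(1)}$. Indeed, $p_k$ is tiny off $\Omega$, we have $d\theta\le N^{o(1)}du'$ when $\theta'\in\Omega$, and $\int p_k\,du\le1$. So every Fourier coefficient is at most $N^{o(1)}\exp[-\{1-o(1)\}|\omega|_m^2/2]$.

Let $h_k$ be the part of the cosine expansion of $p_k$ with $|\omega|_m^2>(1+\eta)\Lambda$. Since $e^{-\Lambda}=S/N$, summation gives
\[
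\|h_k\|^2\le N^{o(1)}\frac{S^2}{N}e^{-\eta\Lambda},\qquad \|h_k\|_\infty\le N^{o(1)}S\,(S/N)^{1/2}.
\]
By (\ref{bern}) and Lemma \ref{rep},
\[
\cL(p_k)-\langle z,p_k\rangle=\cL(h_k)-\langle z,h_k\rangle=o(S/N)
\]
uniformly in $k$.

For every $c\in\cB_m$, the function $\chi c$ is a convex combination of the $p_k$. Moreover, $1-\chi$ is tiny on $G$. Put $\zeta=1_\Omega\chi z/c_0$ and $T(c)=\int\zeta(c-c^*)\,du$. Lemma \ref{linear} now gives
\begin{equation}\label{expansion}
\ell(c)/N=T(c)-K(c)+o\{K(c)+S/N\}
\end{equation}
uniformly over $\cB_m$. With $D^+=(1+\eta)^{d/2}D_m$, we also have
\[
NP\zeta^2\le\{1+o(1)\}D^+,\qquad \|\zeta\|_\infty\le N^{-\kappa/6}.
\]

Write $f=\widehat c_m/c_0-1$ and $f^*=c^*/c_0-1$, and abbreviate $K(\widehat c_m)$ and $T(\widehat c_m)$ to $K$ and $T$. Put
\[
t=N^{-\kappa/12},\qquad E=\{|f|\le t,\ |f^*|\le t\},\qquad Q=(1+t)^{-2}P\{1_E(f-f^*)^2\}.
\]
Off $E$, we have $|f-f^*|\le(C/t)\{\varphi(1+f)+\varphi(1+f^*)\}$. Therefore
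\begin{equation}\label{TQ}
T\le\{1+o(1)\}(D^+Q/N)^{1/2}+o(K).
\end{equation}

For $0<s<1$ put $c_s=(1-s)\widehat c_m+sc^*$. The function $\varphi$ is convex, and $\varphi''\ge(1+t)^{-2}$ on $[1-t,1+t]$. Hence
\begin{equation}\label{convex}
a_m\le K(c_s)\le(1-s)K+sa_m-\tfrac12s(1-s)Q .
\end{equation}
Dividing by $1-s$ and letting $s\to1$ gives $Q\le2(K-a_m)$.

Next fix $s=\eta$. We have $\ell(\widehat c_m)\ge\ell(c_s)-1$ and $T(c_s)=(1-s)T$. So (\ref{expansion}), (\ref{convex}) and (\ref{TQ}) give
\[
K-a_m\le T-\tfrac12(1-\eta)Q+o(K+S/N)\le\frac{D^+}{2(1-\eta)N}+o(K+D_m/N).
\]
Taking $\eta$ small proves (\ref{T1}).

Finally, put $x^2=N(K-a_m)$. From (\ref{expansion}), (\ref{TQ}), (\ref{T1}) and $NQ\le2x^2$,
\begin{equation}\label{upper}
\ell(\widehat c_m)\le\tfrac12D^+-Na_m-\bigl(x-\sqrt{D^+/2}\bigr)^2+o(\cR_m).
\end{equation}
This proves the left-hand inequality in (\ref{T2}).

\subsection{The lower bounds}

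Let $c^*$ and $c^\dagger$ satisfy (\ref{centres}). Suppose that, at degree $n$, each coefficient of $c^*$ is at least $N^{-o(1)}$ times that of $c^\dagger$. We shall prove that
\begin{equation}\label{lower}
\ell(\widehat c_m)\ge\tfrac12(1-\eta)^{d/2}D_m-NK(c^*)-o\{NK(c^*)+D_m\}.
\end{equation}

Put $J_j=\sqrt{m_jL}$. Let $V$ consist of those $p\in V(1-\eta)$ for which, for every $j$, the $j$th marginal of $\chi p$ has no cosine terms of frequency at most $2J_j$. Marginals are taken with respect to $du$. There are $\lesssim\sum_j\sqrt{m_j}$ linear constraints, so $\dim V=\{(1-\eta)^{d/2}+o(1)\}D_m$. Let $z$ be given by Lemma \ref{rep}. We show that $c^*+\chi z$ belongs to the model after a negligible correction.

\emph{Nonnegativity.} Consider a coefficient of degree $n-q$ as a linear functional on $V$. Apply Lemma \ref{coef}(b) to each cosine factor. The squared norm of the functional is then at most
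\[
N^{o(1)}\sum_{|\omega|_m^2\le(1-\eta)\Lambda}e^{|\omega|_m^2}\le N^{1+o(1)}e^{-\eta\Lambda}.
\]
By Lemma \ref{rep}, all coefficients $z_l$ of $z$ at that degree satisfy $|z_l|\le N^{-\eta\kappa/5}$.

The $k$th coefficient of the product $\chi z$, at degree $n$, is $E(\chi_Hz_{k-H})$. Here $\chi_l$ are the coefficients of $\chi$, and $H$ has independent hypergeometric coordinates with means $q_jk_j/n_j$. If $\dist(k/n,Z)\le1$, this coefficient is tiny by (\ref{hoef}). Otherwise it is at most $N^{-\eta\kappa/5}$ in absolute value, while Lemma \ref{elevate} shows that the coefficient of $c^*$ is at least $N^{-o(1)}$. So the negative parts of the coefficients of $c^*+\chi z$ are tiny.

\emph{Marginals.} When $\theta_j$ is shifted by $i\tau$, we have $|\chi|\le e^{q_j\tau^2/2}$ and $|z|\le e^{J_j|\tau|}$. Thus the cosine coefficient of the $j$th marginal of $\chi z$ at a frequency $\omega>2J_j$ is at most $2\exp\{-\omega^2/(8q_j)\}$. The lower frequencies are absent, and the degree is at most $q_j+J_j\le n_j$. By Lemma \ref{coef}(a), this marginal has tiny coefficients of degree $n_j$. In particular, $\int\chi z\,du$ is tiny.

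Subtract the $d$ marginals from $\chi z$ and add $(d-1)\int\chi z\,du$. This gives a polynomial $h$ with zero marginals, and $h-\chi z$ has tiny coefficients. It follows that
\[
c^\circ=(1-2N^{-2})(c^*+h)+2N^{-2}\in\cB_m .
\]

\emph{The likelihood of $c^\circ$.} We have $\cL(c^\circ-c^*)=\|z\|^2+o(S/N)$ and $c^\circ\ge(1-2N^{-2})(c^*+1_{Z^c}\chi z)$. On $Z^c$, $|\chi z/c^*|=o(1)$. Expanding the logarithm, and using that $\int_{Z^c}\chi z\,du$ is tiny, we obtain
\[
K(c^\circ)\le K(c^*)+\int_{Z^c}\chi z\,\frac{c^*-c_0}{c^*}\,du+\{\tfrac12+o(1)\}\|z\|^2+O(N^{-2}).
\]
The integral is a nonrandom linear functional of $z$, with norm at most $CK(c^*)^{1/2}$. By Lemma \ref{rep} it is at most $N^{-1/2+o(1)}K(c^*)^{1/2}=o\{K(c^*)+S/N\}$. Lemma \ref{linear} therefore gives
\[
\ell(c^\circ)\ge\tfrac12N\|z\|^2-NK(c^*)-o\{NK(c^*)+D_m\},
\]
and (\ref{lower}) follows from Lemma \ref{rep} and (\ref{near}).

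To obtain the right-hand inequality in (\ref{T2}), let $c^*=c^\dagger$ minimize $K$ over $\cB_{\lceil(1-\varepsilon)m\rceil}$, and take $\eta$ small.

To obtain (\ref{T3}), take $\varepsilon=1/2$. Let $c_m$ and $c^\dagger$ minimize $K$ over $\cB_m$ and $\cB_{\lceil m/2\rceil}$. By (\ref{reg}), there is $s=N^{-o(1)}$ in $(0,1)$ such that $sNK(c^\dagger)=o(\cR_m)$. Put $c^*=(1-s)c_m+sc^\dagger$. Then $NK(c^*)\le Na_m+o(\cR_m)$, and (\ref{lower}) applies.

Comparison of (\ref{lower}) with (\ref{upper}), for arbitrarily small $\eta$, gives the first relation in (\ref{T3}). It also gives $(x-\sqrt{D_m/2})^2=o_P(\cR_m)$, which implies the second. \qed

\section{Proofs of Propositions \ref{aic} and \ref{smooth}}

\begin{proof}[Proof of Proposition \ref{aic}]
We first show that every Bernstein copula density $c$ of order $m$ satisfies
\begin{equation}\label{alow}
K(c)\ge\frac1{Cm_j\log^2(2m_j)},\qquad j=1,\dots,d.
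\end{equation}

Suppose that $P(U_j\le u,U_l\le u)\ge\rho u$ for $u\le u_0$, where $\rho>0$. The $(j,l)$ marginal density of $c$ is at most $m_j$. For $u=\min\{u_0,\rho/(2m_j)\}$, it therefore gives this square probability at most $\rho u/2$. Since $K(c)$ dominates the squared Hellinger distance, (\ref{alow}) follows. The upper tail is symmetric.

In the Gaussian case, the conditional laws of $U_l$ given $U_j=u$ and given $U_j=u/2$ differ in total variation by at least $1/\{C\sqrt{\log(1/u)}\}$ for $u\le1/4$. Under $c$ they differ by at most $m_ju$, because both give weight at least $1-m_ju$ to the component $k_j=0$. Take $u\in[u_1,2u_1]$, where $u_1$ is a small constant times $1/\{m_j\log(2m_j)\}$. Then at one of the points $u$ and $u/2$, the conditional laws under $c$ and $c_0$ differ by at least $1/\{4C\sqrt{\log(1/u)}\}$. Pinsker's inequality and integration over $u$ give (\ref{alow}).

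Lemma \ref{bias} and (\ref{alow}) imply (\ref{reg}) on $\cM_N$, and hence (\ref{eff}). The bound on $K(\widehat c_{\widehat m})$ follows from (\ref{oracle}) with $m_j=\lceil N^{2/(d+2)}\rceil$.

AIC minimizes $\bar D_m-\ell(\widehat c_m)$. At $m_j=\lceil N^{1/(d+1)}\rceil$ this quantity is $\lesssim N^{d/(d+1)}$, by (\ref{T2}) and Lemma \ref{bias}. Consider any order with all $m_j\ge N^{1/(d+1)}$, so that $\bar D_m\ge M/2$.

If $M>N^{1+\kappa}$, then $\ell(\widehat c_m)\le N\log M+NL^C$, and the criterion exceeds $N$. Otherwise $m\in\cM_N$, and (\ref{T2}) gives $\ell(\widehat c_m)\le D_m=o(M)$, so the criterion is at least $M/3$. Such an order can therefore be selected only if $M\lesssim N^{d/(d+1)}$. In all cases $\min_j\widetilde m_j\lesssim N^{1/(d+1)}$, and (\ref{alow}) completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{smooth}]
By Jackson's theorem, there are polynomials $p_J$ of degree at most $J$ in each variable with $\|p_J-c_0\|_\infty\le CJ^{-\beta}$. After subtracting the errors in their marginals, we may assume that the marginals are uniform.

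Suppose that $N^\kappa/2\le m_j\le N$ for all $j$. Put $m_*=\min_jm_j$, $J_0=\lceil N^{\kappa/10}\rceil$ and $J=\lfloor\{\kappa m_*L/(10d)\}^{1/2}\rfloor$. Apply Lemma \ref{coef} in one variable at a time. By part (c), the coefficients of $p_{J_0}$ are $c_0(k/n)+o(1)$. By part (b), those of $p_J-p_{J_0}$ are $\lesssim J_0^{-2}N^{\kappa/10}$, and so tend to zero. Hence $p_J\in\cB_m$ for large $N$, and
\[
a_m\le K(p_J)\le C(m_*L)^{-\beta}.
\]
For equal orders, $\cR_m\le C\{N(m_*L)^{-\beta}+(m_*L)^{d/2}\}$. Taking $m_*L\asymp N^{2/(2\beta+d)}$ in (\ref{oracle}) gives the stated rate. If $c_0$ is $C^\infty$, then $\beta$ is arbitrary, so $Na_{\lceil m/2\rceil}\to0$ uniformly over $\cM_N$. This gives (\ref{reg}) and the hypothesis of Corollary \ref{wilks}.
\end{proof}

\end{document}
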